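# Two-Agent Stochastic Games with Interactive Information Acquisition: Existence of Uniform Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic game with interactive information acquisition, each agent covertly buys a private signal about the current state before acting. The state and the actions are disclosed at the end of the period. We prove that every finite two-agent general-sum game of this kind with independent signaling rules has a uniform equilibrium payoff. Thus, for each $\varepsilon>0$, one profile of randomized, history-dependent strategies is an $\varepsilon$-equilibrium for all long horizons and all discount factors near one. The transitions, the rewards, the accuracy of the signals and their prices are arbitrary. The proof extends Vieille's theorem from observed choices to hidden choices that generate conditionally independent public actions, which in turn drive the transitions. Existence also holds for flexible acquisition with continuous costs, such as mutual information. It can fail if disclosure is delayed by one more period, or if one agent's purchase can affect the other's signal.

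## I. Introduction

Participants in a networked system often pay for the information on which they act. Consider two freight carriers that share a road network. Every morning, each may buy a traffic forecast before routing its fleet, and the routes affect the condition of the network on later days. By the evening the actual traffic and both routes are known. Neither carrier learns which forecast the other bought, what it said, or what it cost. A harmful route may come from an unlucky forecast, a cheap forecast, or a deliberate choice.

Zhang and Zhu [1] model such situations as a *stochastic game with interactive information acquisition* (SGIA). They fix a discount factor and study stationary equilibria, called pipelined perfect Markov Bayesian equilibria. Agents in a long-lived system, however, rarely agree on a horizon or a discount factor. The standard remedy is a *uniform* equilibrium, which works for all long horizons at once. It cannot in general be obtained from discounted equilibria. Even when everything is observed, stationary strategies do not suffice [2], and limits of discounted equilibrium payoffs need not be uniform equilibrium payoffs [3].

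With observed choices, Mertens and Neyman [4] proved existence for zero-sum games, and Vieille [5]–[7] proved it for two-player general-sum games. Simon [8] gave another proof of Vieille's second step, and Flesch and Solan [9] treated shift-invariant payoffs. Recent work allows more players in absorbing games [10], or under non-uniform criteria [11], [12]. All these results assume that the players observe each other's choices.

Without that assumption, equilibria may fail to exist [13]. In zero-sum games with observed states, the uniform maxmin and minmax exist but may differ [14], [15]. The folk theorems for stochastic games with imperfect public monitoring [16], [17] require the influence of the initial state to vanish, as it does in irreducible games. We know of no general-sum uniform existence theorem that allows both imperfectly monitored choices and arbitrary transitions.

This paper proves one. Theorem 1 states that every finite two-agent SGIA with independent signaling rules has a uniform equilibrium payoff. Vieille's theorem is the special case in which each agent has a single signaling rule that is free and fully revealing. Our proof does not invoke his theorem, but it follows his two-step architecture. Communicating sets, exits, and a fixed point in which one agent best-responds while the other trembles according to his losses all come from [5]–[7].

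Covert acquisition creates three obstacles to that approach.

1. *Payoffs are unobserved*, while the Mertens–Neyman punishment reacts to realized payoffs. We charge the opponent an observable shadow cost that depends on the state and her action. This was suggested by the state-action-based costs of [1].
2. *An agent cannot be told how to leave a set of states.* Two ways of leaving may produce the same observations, and leaving happens only once. We let the agent choose freely, and construct a ranking of the states under which play still makes progress.
3. *An attempt to leave is invisible unless it produces an unusual action.* What matters is then the loss per unusual action, and which actions are unusual depends on the unknown limit profile. We introduce a greedy rule that finds this normalization inside the fixed point.

Section II gives the model and the main theorem. Section III constructs the equilibrium. Section IV treats flexible acquisition and shows that neither informational assumption can be dropped. The proofs are in the Appendix.

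## II. Problem Formulation and Equilibrium

### A. Base Game Model

There are two agents, and $j$ denotes the opponent of $i$. The sets $S$ and $A=A_1\times A_2$ of states and action profiles are finite. Agent $i$'s reward is $R_i(s,a)$. The *public state* in period $t$ is $h_t=(s_{t-1},a_{t-1})\in H=S\times A$, and $s_t$ has law $T(\cdot|h_t)$. The initial $h_1$ is given. Any initial distribution can be accommodated by adding one element to $H$.

### B. Interactive Information Acquisition

Agent $i$ has a finite menu $G_i$ of cognition choices and a finite set $\Theta_i$ of types. Period $t$ proceeds as follows.

1. Nature draws $s_t$, which nobody observes.
2. Each agent privately selects $g_i\in G_i$.
3. Each agent privately receives $\theta_i\sim\tau_i(\cdot|s_t,g_i)$. The two draws are independent.
4. The agents act simultaneously, and agent $i$ earns $R_i(s_t,a_t)-K_i(h_t,s_t,g_i,\theta_i,a_{i,t})$.
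5. The pair $(s_t,a_t)$ is announced.

The cognition cost $K_i$ is arbitrary. A strategy may use all of the agent's past observations. Unlike in [1], it may randomize at both stages.

### C. Plans and Traces

A *plan* $b_i$ consists of a cognition choice and a map $\Theta_i\to A_i$. It has an expected cost $k_i(h,b_i)$ and induces a law $q_i(a_i|h,s,b_i)$ on actions. Any behavior within a period is a lottery over plans. An agent can also resample a past type from her plan and the announcement. The SGIA is therefore equivalent to a game of the following kind, whose monitoring has the product structure of [18] conditionally on $s$.

**Definition 1 (Product Game).** A *product game* has a finite set $H$ of states and finite sets of plans at each state. At $h$, the two agents privately choose plans $b=(b_1,b_2)$. An *outcome* $o=(s,a_1,a_2)$ is drawn from a finite set with probability

$$T(s|h)\,q_1(a_1|h,s,b_1)\,q_2(a_2|h,s,b_2).\tag{1}$$

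The outcome is public, and $(h,o)$ determines the next state. Agent $i$'s expected payoff is $u_i(h,b)=\mathbb E[R_i(h,o)|h,b]-k_i(h,b_i)$.

From now on, "state" means an element of $H$. We write $x_i$ for a mixed plan or a stationary strategy. For a function $\varphi$ on $H$, $\mathbb E[\varphi|h,x]$ is its expected value at the next state. Vector inequalities are coordinatewise.

The *trace* of agent $i$ is $y_i=(s,a_i)$. At a given state its law depends only on $x_i$, and $Y(x_i)$ denotes its support. By (1),

$$o\text{ is possible under }(x_1,x_2)\iff y_1\in Y(x_1)\text{ and }y_2\in Y(x_2).\tag{2}$$

### D. Value Functions

For $\lambda\in(0,1)$, agent $i$'s discounted maxmin value solves

$$v_i^\lambda(h)=\max_{x_i}\min_{x_j}\big\{\lambda u_i(h,x)+(1-\lambda)\mathbb E[v_i^\lambda|h,x]\big\}.\tag{3}$$

The value and a selection $x_i^\lambda$ of maximizers are semialgebraic in $\lambda$ [19]. They are therefore continuous for small $\lambda$ and have limits $v_i$ and $\bar x_i$ as $\lambda\to0$. Passing to the limit gives

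$$\mathbb E[v_i|h,\bar x_i,x_j]\ge v_i(h)\quad\text{for all }h,x_j.\tag{4}$$

**Lemma 1.** *In a product game the following hold.*

*(a) There is a function $\hat R_i(h,o)$ such that $u_i(h,x)\le\mathbb E[\hat R_i(h,o)|h,x]$ for all $x$, with equality when $x_i=\bar x_i(h)$.*

*(b) For each $\varepsilon>0$, agent $j$ has a strategy that holds agent $i$'s expected total payoff over $n$ periods from $h$ to at most $n(v_i(h)+\varepsilon)+O(1)$. The constant does not depend on $n$, $h$, or agent $i$'s strategy.*

To *punish* means to use the strategy in (b).

### E. Uniform Equilibrium

Let $J_i^n(h|\sigma)$ be agent $i$'s expected average payoff, net of costs, over the first $n$ periods.

**Definition 2 (Uniform Equilibrium Payoff).** A vector $\gamma\in\mathbb R^2$ is a *uniform equilibrium payoff* at $h$ if for every $\varepsilon>0$ there are a profile $\sigma$ and an integer $n_0$ such that

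$$J_i^n(h|\sigma)\ge\gamma_i-\varepsilon,\qquad J_i^n(h|\sigma_i',\sigma_j)\le\gamma_i+\varepsilon$$

for both $i$, all $\sigma_i'$ and all $n\ge n_0$. We call $\sigma$ an *$\varepsilon$-profile* for $\gamma$.

Normalized discounted payoffs are averages of the $J_i^n$. Hence the same inequalities hold, with $2\varepsilon$, for all discount factors near one. In particular, $\gamma\ge v(h)$.

**Theorem 1.** *Every product game has a uniform equilibrium payoff at every state. In particular, so does every finite two-agent SGIA with independent signaling rules in which the state and the actions are announced at the end of each period.*

## III. Equilibrium Construction

Call a state *solved* if it has a uniform equilibrium payoff. Let $Z$ be the set of solved states, and fix such a payoff $w(z)\ge v(z)$ for each $z\in Z$. We will show that $Z$ is nonempty and that play can be steered into it in an almost self-enforcing way.

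### A. Regions and Protocols

A *region* consists of a nonempty set $C\subseteq H$, a stationary *base* profile $x$, and a set of *continuing* outcomes at each $h\in C$. Continuing outcomes lead into $C$, and they include all outcomes possible under $x$. The other outcomes *stop*. The region is *plain* if every outcome leading into $C$ is continuing.

A pair of mixed plans at $h\in C$ is *safe* if it produces only continuing outcomes. A plan $b_i$ is safe if $(b_i,x_j)$ is. A *move* at $h$ is the base pair, a pair $(b_i,x_j)$, or a pair $(b_1,b_2)$ of safe plans. An unsafe move is an *exit*. It is *owned* by $i$ in the second case and is *joint* in the third. The region *communicates* if the transitions possible under safe moves make $C$ strongly connected.

For an exit $e$, let $\pi_e$ be its stopping probability and $Q_e$ the law of the outcome given that it stops. We also write $Q_e$ for the induced law of the next state, and $Q_e\varphi$ for the mean of $\varphi$. If $\varphi$ is constant on $C$, then

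$$\mathbb E[\varphi|h,e]-\varphi(C)=\pi_e\big(Q_e\varphi-\varphi(C)\big).\tag{5}$$

To play a move $z$ *at intensity* $\eta$, each agent uses $(1-\eta)x_i+\eta z_i$. A safe move remains safe. An exit then stops with probability $\eta\pi_e$ if it is owned and $\eta^2\pi_e$ if it is joint, with conditional law $Q_e$. In a communicating region, the agents can *travel* to any target state by playing, at intensity $\eta$, safe moves that shorten the distance to it with positive probability.

A *protocol* is a profile and a bounded ending rule, both depending only on public outcomes. It ends with either a *release* or an *alarm*. Fix an $\mathbb R^2$-valued reward $f$ on the states where release is allowed. Release at $h$ pays $f(h)$, an alarm at $h$ pays $v(h)$, and stage payoffs are ignored.

**Definition 3 (Enforceability).** Let $\mu$ be a subprobability on $H$ and let $m\in\mathbb R^2$. The pair $(\mu,m)$ is *$f$-enforceable from $h$* if for every $\varepsilon>0$ some protocol from $h$ has two properties:

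- under compliance, the subprobability law of the release state is within $\varepsilon$ of $\mu$;
- no strategy of either agent $i$ earns more than $m_i+\varepsilon$ against it.

The set of enforceable pairs is closed, and increasing $m$ preserves enforceability.

A *continuation* for a region assigns to each stopping outcome $o$, at each state, a pair $(\mu_o,\phi(o))$ enforceable from the next state. Write $\mu_e$ and $\phi(e)$ for the $Q_e$-averages. A vector $\underline m$ is a *floor* if $\underline m\ge v$ on $C$ and $\underline m_i\ge\phi_i(e)$ whenever $i$ owns $e$.

The next two lemmas concern a communicating region with a continuation and a floor. They use statistical tests of the kind found in [5], [10], [20], applied here to traces.

**Lemma 2.** *Suppose that $m\ge\underline m$ and that $(\mu,m)$ is enforceable from some state of $C$.*

*(a) The pair $(\mu,m)$ is enforceable from every state of $C$.*

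*(b) For every exit $e$ and $\rho\in(0,1)$, so is $((1-\rho)\mu+\rho\mu_e,\,m')$, where*

$$m_i'=\begin{cases}m_i,&\text{if }i\text{ owns }e,\\ \max\{\underline m_i,\ (1-\rho)m_i+\rho\phi_i(e)\},&\text{otherwise.}\end{cases}\tag{6}$$

A *virtual exit* $e$ consists of an owner, a law $\mu_e$ and a vector $\phi(e)$ such that conclusion (b) holds for all such $(\mu,m)$ and $\rho$.

**Lemma 3.** *Let $\alpha$ be a probability on finitely many exits and virtual exits. Suppose that*

$$\sum_{e\text{ not owned by }i}\alpha_e\big(\phi_i(e)-\underline m_i\big)\le0,\qquad i=1,2.\tag{7}$$

*Then $(\sum_e\alpha_e\mu_e,\ \underline m)$ is enforceable from every state of $C$.*

### B. The Reduced Game

The following proposition is the counterpart of Vieille's property of the alternatives [5]. We prove it by tuning a separate discount rate for each agent. Agent-specific rates also appear in [21].

**Proposition 1.** *Let $C$ be a plain communicating region with base $\bar x$ on which $v$ equals a constant $\nu$. Suppose that $Q_ev_i<\nu_i$ whenever $i$ owns $e$. Then either $C\subseteq Z$, or some mixture $Q$ of the laws of joint exits satisfies $Qv\ge\nu$.*

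A *gate* consists of an agent, its *keeper*, and a finite nonempty set $\mathcal Q$ of laws on $H$. A *reduced game* is obtained by ending play on $Z$ and placing gates at some other states. At a gate the keeper privately picks $Q\in\mathcal Q$, the next state is drawn from $Q$, and only that state is observed. This has the form (1), with the next state as the keeper's trace. Lemmas 2 and 3 therefore apply to reduced games, with the same function $v$.

**Proposition 2.** *There are a reduced game and a nonnegative integer rank on $H$, equal to zero exactly on $Z$, with the following properties.*

- *(R1) At each $h\notin Z$, each agent $i$ has a mixed plan $x_i$ such that $\mathbb E[v_i|h,x_i,x_j]\ge v_i(h)$ for all $x_j$.*
- *(R2) For each $h\notin Z$ and each $x_1$, agent 2 has a plan $b_2$ such that $\mathbb E[v_2|h,x_1,b_2]\ge v_2(h)$ and the rank falls with positive probability.*
- *(R3) Every pair that is $w$-enforceable from a state in the reduced game is $w$-enforceable from that state in the original game.*

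In particular, $Z$ is nonempty.

### C. A Fixed Point with Greedy Trembles

In the reduced game we force agent 2 to produce every possible trace, choosing the plans that do so most cheaply. Fix a state $h$ and losses $\ell(h,b)\ge0$ for his plans, with minimum zero. A *greedy list* is built as follows. Start with $Y^0=\emptyset$. At step $r$, choose a plan $b^r$ that minimizes

$$\frac{\ell(h,b)}{\mathbb P(y_2\notin Y^{r-1}|h,b)}\tag{8}$$

among the plans with positive denominator. Let $c^r$ be the minimum, and put $Y^r=Y^{r-1}\cup Y(b^r)$. Stop when all his possible traces are covered. For $\kappa\in(0,1)$, the associated *greedy mixed plan* uses $b^r$ with probability proportional to $\kappa^{c^r}$.

We let agent 1 best-respond to greedy mixed plans, take a fixed point, and send $\kappa$ to zero.

**Proposition 3.** *In the reduced game of Proposition 2, for each state $h$ there is a probability $\mu_h$ on $Z$ such that $(\mu_h,\mu_hw)$ is $w$-enforceable from $h$.*

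Theorem 1 follows by appending equilibrium play to the releases and punishments to the alarms.

### D. Discussion

The construction needs no mediator, no public randomization, and no access to perfect information. It also does not need plans to be statistically identifiable. Two mixed plans with the same trace law differ only in their cost, and Lemma 1 accounts for that difference.

The theorem is restricted to two agents. It concerns Nash incentives, so the punishments need not be sequentially rational. The proof provides no efficient algorithm and no bound on $n_0$.

## IV. Other Cognition Schemes

### A. Flexible Information Acquisition

Rational inattention models allow every signaling rule. The next result covers them when the cost is continuous, as mutual information is.

**Corollary 1.** *In the model of Section II-B, let $|\Theta_i|\ge|A_i|$ and let each menu consist of all rules $\tau_i:S\to\Delta(\Theta_i)$. Suppose that at each $h$ the cost is a continuous function of the rule. Then a uniform equilibrium payoff exists at every $h$.*

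### B. Delayed Disclosure and Correlated Signaling

Theorem 1 uses the two standing informational assumptions of [1]. Neither can be dropped.

**Proposition 4.** *Under each of the following changes to Section II-B, some finite two-agent game has no uniform equilibrium payoff.*

*(a) The pair $(s_t,a_t)$ is announced at the end of period $t+1$ instead of period $t$.*

*(b) The signaling rules are correlated in the sense of [1], so that the law of $\theta_i$ may depend on $g_j$.*

Both examples reproduce the difficulty of the Big Match [2] with unobserved actions. One agent can pay to be vigilant, and the other cannot check this without taking an irreversible risk.

## Appendix

A *bottom class* of a finite directed graph is a strongly connected component with no outgoing edge. A law *charges* a set if it gives that set positive probability.

### A. Proof of Lemma 1

Let $k_i^*(h,x_i)$ be the least cost of a mixed plan with the same trace law as $x_i$. This is the value of a linear program whose right-hand side is that law. By duality, there is a finite set $\mathcal X_i(h)$ of functions of the trace such that

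$$k_i^*(h,x_i)=\max_{\chi\in\mathcal X_i(h)}\mathbb E[\chi(y_i)|h,x_i].$$

Mixed plans with the same trace law induce the same outcome law against every $x_j$. Hence replacing $k_i$ by $k_i^*$ leaves (3) unchanged. For the same reason, $k_i=k_i^*$ at $x_i^\lambda$, and by continuity at $\bar x_i$. Part (a) follows with $\hat R_i=R_i-\chi$, where $\chi$ attains the maximum at $\bar x_i(h)$.

For (b) we use the following theorem of [4]. In a finite zero-sum stochastic game, for each $\varepsilon>0$ the minimizer has a strategy that holds the expected $n$-period average to at most the limit of the discounted values plus $\varepsilon$. This holds for all $n$ beyond a threshold independent of the maximizer's strategy. The minimizer's strategy depends only on the states and stage payoffs so far.

Consider the zero-sum game with states $(h,r)$ and stage payoff $r$. The maximizer $i$ chooses $b_i$. The minimizer $j$ chooses $b_j$ and $\chi\in\mathcal X_i(h)$. The next state is $(h',R_i(h,o)-\chi(y_i))$, where $h'$ is determined by $(h,o)$.

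Minimizing over $\chi$ produces the cost $k_i^*$. The discounted value is therefore $\lambda r+(1-\lambda)v_i^\lambda(h)$, with limit $v_i(h)$. In the product game, agent $j$ observes $o$ and knows his own $\chi$, so he can follow the strategy of [4]. Since $\mathbb E[\chi(y_i)|h,b_i]\le k_i(h,b_i)$, agent $i$'s true expected payoffs are at most the recorded ones. ∎

### B. Proof of Lemma 2

For (b), take a large integer $L$ and define $p$ by $(1-p)^L=1-\rho$. Let $\eta$ be the intensity at which $e$ stops with probability $p$, so that $\eta\to0$ as $L\to\infty$. For (a), take $L=0$ and any small $\eta$.

The agents repeat the following $L$ times: travel to the state of $e$, and *attempt* $e$ by playing it for one period. They then travel to the state from which $(\mu,m)$ is enforceable and run its protocol. All moves have intensity $\eta$. After any stopping outcome they run the protocol of its continuation. These appended protocols can have arbitrarily small errors, which we omit.

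Fix $i$ and let $W^0=m_i$. If $i$ owns $e$, let $W^k=m_i$ for all $k$. Otherwise let

$$W^k=\max\{\underline m_i,\ (1-p)W^{k-1}+p\phi_i(e)\}.$$

Then $W^L=m_i'$ in (b). In a given period, let $W$ be the term indexed by the number of attempts remaining. Let $W^+$ be the corresponding term after a continuing outcome, and put

$$\Delta(o)=(\phi_i(o)-W^+)\mathbf 1\{o\text{ stops}\}.$$

Let $z$ be the prescribed move. If $z_j=x_j$, put $\psi_i=0$. Otherwise put

$$\psi_i(s,a_i)=\eta\sum_{a_j}q_j(a_j|h,s,z_j)\,\Delta(s,a_i,a_j).$$

This statistic is public and is $O(\eta)$. Since $W^+\ge\underline m_i$, every plan $b_i$ satisfies $\mathbb E[\Delta|h,b_i,x_j]\le0$. Hence, when $j$ complies, $\mathbb E\Delta\le\mathbb E\psi_i$ whatever $i$ does.

Let $d_i$ be the mean of $\psi_i$ when both agents comply. During travel, and in attempts owned by $i$, compliance gives $\psi_i=0$ almost surely, and $W=W^+$. In the other attempts, compliance gives

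$$d_i=p(\phi_i(e)-W^+)\le W-W^+,\qquad\mathbb E|\psi_i|=O(p).$$

Let $\Psi_i$ be the running sum of $\psi_i-d_i$. After a continuing outcome, raise an alarm if $\Psi_1$ or $\Psi_2$ exceeds $\eta^{1/3}$, or if a fixed deadline is reached.

Let $V$ equal the current $W$ until a stopping outcome $o$, and $\phi_i(o)$ afterwards. The inequalities above make $V-\Psi_i$ a supermartingale under every strategy of $i$. When this phase ends, her continuation reward is at most $V$; for an alarm, this holds because $v_i\le\underline m_i\le V$. At that time $\Psi_i\le\eta^{1/3}+O(\eta)$. She therefore earns at most $W^L+O(\eta^{1/3})$.

Under compliance, $\Psi_i$ is a martingale with variance $O(Lp\eta)=O(\eta)$, because $Lp\le-\log(1-\rho)$. By Doob's inequality, it exceeds $\eta^{1/3}$ with probability $O(\eta^{1/3})$. Choose the deadline last, so that it is reached with small probability. The release law then approaches the stated one. ∎

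### C. Proof of Lemma 3

An immediate alarm enforces $(0,\underline m)$. Starting from this pair, apply (6) to each $e$ in the support of $\alpha$ in a fixed order, with probability parameter $\rho\alpha_e$. Repeat this round many times.

The excess $d=m_i-\underline m_i\ge0$ is unchanged when $i$ owns $e$. Otherwise it becomes at most

$$\max\{0,\ d+\rho\alpha_e(\phi_i(e)-\underline m_i)\}.$$

Thus $d$ never exceeds the largest sum of consecutive increments $\rho\alpha_e(\phi_i(e)-\underline m_i)$, the empty sum included. By (7), each full round has a nonpositive sum. Hence $d=O(\rho)$, uniformly in the number of rounds.

As the number of rounds grows, the release law tends to $\sum_e\alpha_e\mu_e+O(\rho)$. Let $\rho\to0$ and use closedness. ∎

### D. Proof of Proposition 1

*Step 1: staying in $C$.* Suppose that $\bar x$ has an invariant probability $\omega$ on $C$ with

$$u^*:=\sum_h\omega(h)u(h,\bar x)\ge\nu.$$

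We show that $u^*$ is a uniform equilibrium payoff at each state of $C$.

In cycle $k=1,2,\dots$, the agents visit each recurrent class $E$ of $\bar x$ in $C$. They travel to $E$ at intensity $\eta$ and then play $\bar x$ for $\lceil k\omega(E)\rceil$ periods. Travel times have uniformly geometric tails, and $O(\sqrt n)$ cycles start within $n$ periods. Travel therefore takes a vanishing share of the time. By the ergodic theorem for finite chains and Lemma 1(a), the running averages of $\hat R_i$ and of $u_i$ converge almost surely to $u_i^*$.

Raise an alarm if a trace is impossible under the prescribed mixed plan. Also raise one if, in some period $n\ge n_1$, the running average of either $\hat R_i$ exceeds $u_i^*+\varepsilon$. After an alarm, each agent punishes the other. For large $n_1$, compliance triggers an alarm with probability at most $\varepsilon$. It therefore pays $u_i^*-O(\varepsilon)$ at all long horizons.

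Let agent $i$ deviate, and let $\zeta$ be the period at whose end the alarm sounds. By (2), $h_t\in C$ for $t\le\zeta$. In such a period the opponent uses $(1-\eta)\bar x_j+\eta z_j$ for a safe move $z$. Against $\bar x_j$, the expected change in $v_i$ is nonpositive by hypothesis. Against $z_j$, the value $v_i$ can change only if her trace is impossible under her prescription. This happens at most once up to $\zeta$. Consequently, uniformly in $t$,

$$\mathbb E\big[(v_i(h_{\zeta+1})-\nu_i)\mathbf 1\{\zeta\le t\}\big]\le O(\eta).$$

By Lemma 1(a) and the test, her expected total through period $\zeta\wedge n$ is at most $\mathbb E[\zeta\wedge n](u_i^*+\varepsilon)+O(n_1)$. By Lemma 1(b) and the last display, summed over $t<n$, the remaining periods give at most

$$\mathbb E[(n-\zeta)^+](\nu_i+\varepsilon)+O(\eta n)+O(1).$$

Since $\nu_i\le u_i^*$, her average is at most $u_i^*+\varepsilon+O(\eta)+o(1)$, uniformly over deviations. Thus $C\subseteq Z$.

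*Step 2: two discount rates.* Let $\tilde x_i$ be $x_i^{\lambda_i}$ conditioned on safe plans. It converges to $\bar x_i$ as $\lambda_i\to0$.

As $(\lambda_1,\lambda_2)\to0$, the objective in (3) at $(b_i,\tilde x_j)$ tends to $\nu_i$ if $b_i$ is safe, and to a smaller number otherwise. For small rates, conditioning on safe plans therefore does not lower this objective. Hence, for $h\in C$,

$$\mathbb E[v_i^{\lambda_i}|h,\tilde x]-v_i^{\lambda_i}(h)\ge\lambda_i\big(\mathbb E[v_i^{\lambda_i}|h,\tilde x]-u_i(h,\tilde x)\big)\ge\lambda_i\big(\nu_i-u_i(h,\tilde x)-o(1)\big).$$

Fix a small $\lambda$ and take $\lambda_i\in[\lambda^3,\lambda]$. Run $\tilde x$ from a fixed state of $C$ until play leaves $C$ or $\lceil\lambda^{-2}\rceil$ periods pass. Let $\Lambda$ be the expected duration, $\Lambda\bar u_i$ the expected total payoff, and $P$ the law of the final state. Summing the preceding inequality gives

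$$Pv_i-\nu_i\ge\lambda_i\Lambda\big(\nu_i-\bar u_i-o(1)\big)-o(1).\tag{9}$$

The vector $\bar u$ is continuous in $(\lambda_1,\lambda_2)$. Apply Brouwer's theorem to the map that projects each $\lambda_i+\nu_i-\bar u_i$ onto $[\lambda^3,\lambda]$. At a fixed point, $\lambda_i=\lambda$ if $\bar u_i<\nu_i$, and $\lambda_i=\lambda^3$ if $\bar u_i>\nu_i$.

Let $\lambda\to0$ along such fixed points. The probability of leaving $C$ in one period vanishes, so $\Lambda\to\infty$. Along a subsequence, the normalized occupation measures converge to an invariant probability of $\bar x$, and $\bar u$ converges to its payoff $u^*$. If $u^*\ge\nu$, Step 1 applies.

Otherwise $u_j^*<\nu_j$ for some $j$. Then eventually $\lambda_j=\lambda$, and (9) shows that $\lambda\Lambda$ is bounded. The probability of not leaving $C$ is at most $\lambda^2\Lambda\to0$. For each $i$, either $\bar u_i\le\nu_i$ or $\lambda_i\Lambda=\lambda^3\Lambda=o(1)$. In both cases (9) gives $Pv_i\ge\nu_i-o(1)$.

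Only safe plans are used, so play leaves $C$ only through joint exits. Any limit point of $P$ is the required $Q$. ∎

### E. Proof of Proposition 2

*Step 1: the gates used.* In a plain communicating region $C$, call agent $i$ *deterred* if $v_i$ is constant on $C$ and $Q_ev_i\le v_i(C)$ for every exit she owns. We use gates of two kinds, each placed at all states of such a region.

1. The keeper is $i$, agent $j$ is deterred, and $\mathcal Q$ consists of the laws of all exits owned by $i$. All of them satisfy $Qv_j\ge v_j(C)$, and one satisfies $Qv_i\ge\max_Cv_i$.
2. Both agents are deterred, and $\mathcal Q=\{Q\}$ for a mixture $Q$ of joint exits with $Qv\ge v(C)$. The keeper is agent 1.

Property (R1) follows from these conditions at gates and from (4) elsewhere.

For (R3), take a protocol of the reduced game. At each node of its finite tree, let $\mu$ be the conditional release law and $\phi$ the vector of best-response values. By (R1) and $w\ge v$, we have $\phi\ge v$ at every node. We show by backward induction that $(\mu,\phi)$ is enforceable in the original game. This is immediate at leaves and at nodes without a gate.

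At a gate, let the keeper $i$ be prescribed the mixture $Q$, and write $\phi(h')$ for the values at the children. The values at the node are

$$m_i=\max_{Q'\in\mathcal Q}Q'\phi_i,\qquad m_j=Q\phi_j.$$

Test agent $j$ at a gate of the first kind, and both agents at a gate of the second kind. After a stopping outcome, raise an alarm if a tested agent's trace cannot be produced by any of her safe plans. Otherwise use the pair of the corresponding child, or an alarm if there is no such child.

By (2), every stopping outcome of an exit owned by a tested agent raises an alarm. No stopping outcome of the exits defining the gate does. The gate conditions and $\phi\ge v$ now show that $m$ is a floor. Condition (7) holds with equality, so Lemma 3 completes the induction.

*Step 2: the ranks.* Give rank zero to $Z$, and let $U$ be the set of unranked states. Whenever $U\ne\emptyset$, we find states of $U$ that can receive the next rank while satisfying (R2).

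Call $x_1$ a *blocker* at $h\in U$ if every $b_2$ with $\mathbb E[v_2|h,x_1,b_2]\ge v_2(h)$ keeps play in $U$. If some state has no blocker, rank it without a gate. Otherwise choose a blocker $x_1(h)$ at each $h\in U$, taking $\bar x_1(h)$ whenever it is one.

Let $\nu_2=\max_Uv_2$, attained on $U'\subseteq U$. By maximality:

$(*)$ A law $Q$ with $Qv_2\ge\nu_2$ that charges $H\setminus U'$ also charges $H\setminus U$.

At $h\in U'$, each pair $(x_1,b_2)$ either stays in $U'$ or gives $v_2$ a mean below $\nu_2$. By (4), the pair $(x_1,\bar x_2)$ stays in $U'$. Regard $U'$ as a plain region with this base, and let $C$ be a bottom class of its safe moves.

Then $C$ is a plain communicating region, and all its exits charge $H\setminus U'$. Agent 2 is therefore deterred. By (4) and (5), each exit owned by agent 1 satisfies $Q_ev_2\ge\nu_2$, so it charges $H\setminus U$ by $(*)$.

Let $\nu_1=\max_Cv_1$. If some exit owned by agent 1 satisfies $Q_ev_1\ge\nu_1$, place a gate of the first kind on $C$ with keeper 1, and rank $C$.

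Otherwise, let $C'\subseteq C$ be the set where $v_1=\nu_1$. At $h\in C'$, each pair $(b_1,\bar x_2)$ either stays in $C'$ or gives $v_1$ a mean below $\nu_1$. By (4), $C'$ is a plain region with base $\bar x$. Let $C''$ be a bottom class of its safe moves.

On $C''$ we have $v=\nu$, and every exit of $C''$ charges $H\setminus C'$. Exits owned by agent 1 satisfy $Q_ev_1<\nu_1$, so she is deterred. Exits owned by agent 2 satisfy $Q_ev_1\ge\nu_1$ by (4).

Suppose that $\bar x_1$ is not a blocker at some state of $C''$. Then agent 2 owns an exit with $Q_ev_2\ge\nu_2$ that charges $H\setminus U$. Place a gate of the first kind on $C''$ with keeper 2, and rank $C''$.

In the remaining case $x_1=\bar x_1$ on $C''$, so every move of $C''$ is a move of $C$. Let $Q$ be any mixture of exits of $C''$ with $Qv_1\ge\nu_1$. It charges $H\setminus C'$, and hence $H\setminus C$ by the maximality of $\nu_1$. One of its exits is therefore an exit of $C$, so $Q$ charges $H\setminus U'$.

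Applied to a single exit owned by agent 2, this shows that the exit charges $H\setminus U'$. Hence $Q_ev_2<\nu_2$. Proposition 1 now applies to $C''$. Its states are unsolved, so some mixture $Q$ of joint exits satisfies $Qv\ge\nu$. By the preceding paragraph and $(*)$, this $Q$ charges $H\setminus U$. Place a gate of the second kind on $C''$, and rank $C''$. ∎

### F. Proof of Proposition 3

We work in the reduced game and pass to subsequences whenever needed.

*Step 1: the fixed point.* Suppose that agent 2's stationary strategy produces all his possible traces. By (R2) and (2), play then reaches $Z$ almost surely against every stationary $x_1$. The expected terminal reward $\gamma^x(h)$, with $\gamma^x=w$ on $Z$, is continuous on this set of profiles. Define

$$\ell^x(h,b)=\max_{b'}\mathbb E[\gamma_2^x|h,x_1,b']-\mathbb E[\gamma_2^x|h,x_1,b].$$

In a greedy list, $c^1=0$ and every $c^r$ is at most a constant $\bar c$ independent of $x$. A greedy mixed plan therefore gives every possible trace probability at least $p_0\kappa^{\bar c}$, for a constant $p_0>0$. Restrict agent 2 to the polytope of stationary strategies with this property.

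At each state, assign to agent 1 the mixed plans supported on maximizers of $\mathbb E[\gamma_1^x|h,b_1,x_2]$. Assign to agent 2 the convex hull of the greedy mixed plans for $\ell^x$. There are finitely many lists. Each is greedy on a closed set of profiles, and its weights are continuous there. Kakutani's theorem gives a fixed point $x^\kappa$, with reward $\gamma^\kappa$.

*Step 2: the limit.* Let $\kappa\to0$, with limits $x$, $\gamma$ and $\ell$. Call a plan $b$ of agent 2 *neutral* at $h$ if $\ell(h,b)=0$, and *costly* otherwise. Let $Y_0(h)$ be the set of traces of neutral plans. For costly $b$, put

$$c(h,b)=\frac{\ell(h,b)}{\mathbb P(y_2\notin Y_0(h)|h,b)}\in(0,\infty].$$

Let $c(h)$ be the minimum over costly plans, with $\min\emptyset=\infty$.

For small $\kappa$, every greedy list first covers $Y_0(h)$ using neutral plans, with ratios $o(1)$. If $c(h)<\infty$, its next ratio is $c(h)+o(1)$. Any costly $b$ in the list has ratio at least $c(h,b)-o(1)$, because the denominators in (8) decrease along the list. This gives two estimates for $x_2^\kappa$.

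- (K1) Each trace in $Y_0(h)$ is produced through neutral plans with probability $\kappa^{o(1)}$.
- (K2) A costly $b$ has probability at most $\kappa^{c(h,b)-o(1)}$, read as zero if $c(h,b)=\infty$. If $c(h)<\infty$, the costly plans together have probability at least $\kappa^{c(h)+o(1)}$.

In particular, $x_2$ uses only neutral plans. For $h\notin Z$ we obtain

$$\mathbb E[\gamma|h,x]=\gamma(h),\qquad\mathbb E[\gamma_i|h,b_i,x_j]\le\gamma_i(h),\tag{10}$$

and $\ell(h,b)=\gamma_2(h)-\mathbb E[\gamma_2|h,x_1,b]$.

Moreover, $\gamma\ge v$. If agent 1 uses her (R1) plans against $x_2^\kappa$, then $v_1$ is a submartingale, $\gamma_1^\kappa$ is a supermartingale, and play reaches $Z$. Since $w\ge v$, we get $\gamma_1^\kappa\ge v_1$. The same argument applies to $\gamma_2$ when agent 2 uses his (R2) plans against $x_1$.

*Step 3: reduction to cells.* A *cell* is a maximal subset of $H\setminus Z$ that is a plain communicating region with base $x$ and on which $\gamma$ is constant. The union of two intersecting sets with these properties again has them. Cells are therefore disjoint.

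**Claim.** *For every cell $C$ there is a probability $\mu_C$ on $H$ such that:*

- *$\mu_C\gamma=\gamma(C)$;*
- *$(\mu_C,\gamma(C))$ is $\gamma$-enforceable from every state of $C$;*
- *the restriction of $\mu_C$ to $H\setminus C$ is a positive multiple of a mixture of exit laws of $C$.*

Assume the Claim. Define a kernel $\Pi$ that equals $\mu_C$ on each cell, is absorbing on $Z$, and follows $x$ elsewhere. Then $\Pi\gamma=\gamma$. By (10) and concatenation, $(\Pi^n(h,\cdot),\gamma(h))$ is $\gamma$-enforceable from $h$ for every $n$.

Suppose that $\Pi$ has a recurrent class $E$ outside $Z$. Let $E'$ be the union of $E$ and the cells meeting it. Then $\gamma$ is constant on $E'$, and $E'$ is closed under $x$. The safe moves of these cells, and the exits appearing in their laws $\mu_C$, are safe moves of $E'$. Thus $E'$ communicates and lies in a single cell $C$. This is impossible, because $\mu_C$ charges $H\setminus C$.

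Hence $\Pi^n(h,\cdot)$ converges to a probability $\mu_h$ on $Z$, with $\mu_hw=\gamma(h)$. Replace the releases outside $Z$ by alarms. Since $v\le\gamma$, no deviation becomes more profitable. Letting $n\to\infty$ proves the proposition.

It remains to prove the Claim. Fix a cell $C$. By subtracting a constant vector from all rewards and from $v$, assume that $\gamma(C)=0$. Unless stated otherwise, the continuation at a stopping outcome is immediate release. By (5), (10) and $\gamma\ge v$, the vector $0$ is a floor for $C$.

*Step 4: limit weights of the exits.* Run $x^\kappa$ from a fixed state of $C$ until play leaves $C$. Let $N(h)$ be the expected number of visits to $h$, and put $N(h,b_1)=N(h)x_1^\kappa(b_1|h)$.

Applying (R2) to agent 1's most likely plan shows that in each period the rank falls with probability at least a constant times $\kappa^{\bar c}$. Hence $N(h)\le\kappa^{-O(1)}$. Define

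$$\xi(h,b_1)=\lim\frac{\log N(h,b_1)}{\log(1/\kappa)}\in[-\infty,\infty),$$

and define $\xi(h)$ likewise from $N(h)$. Then $\xi(h,b_1)\le\xi(h)$, with equality on the support of $x_1(h)$.

Play leaves $C$ only once. For an unsafe plan $b_i$, the quantity $N(h)x_i^\kappa(b_i|h)$ is therefore bounded. Let $\beta_e$ be its limit, where $e$ is the corresponding exit. For a joint exit, let $\beta_e$ be the limit of $N(h)x_1^\kappa(b_1|h)x_2^\kappa(b_2|h)$, which is bounded for the same reason.

Put $\alpha_e=\beta_e\pi_e$. The expected number of periods in which both plans are unsafe tends to zero. Thus $\alpha$ is a probability, and the law of the first state outside $C$ tends to $\sum_e\alpha_eQ_e$. Since $\gamma^\kappa$ is a martingale,

$$\sum_e\alpha_eQ_e\gamma=0.\tag{11}$$

Costly plans are unsafe, because $\gamma$ is constant on $C$. Let $\mathcal E$ be the set of exits $(x_1,b)$ with $b$ costly and $\alpha_e>0$. Every other owned exit with positive weight gives its owner zero. For agent 2 this is neutrality. For agent 1 it holds because her plan is used by $x_1^\kappa$.

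If $\mathcal E=\emptyset$, then (11) implies (7), and Lemma 3 proves the Claim. Assume from now on that $\mathcal E\ne\emptyset$.

The boundedness just noted and the lower bound in (K2) give $\xi(h)\le c(h)$. For an exit $(x_1,b)\in\mathcal E$ at $h$, the upper bound in (K2) gives $\xi(h)\ge c(h,b)$. Therefore

$$\xi\le c\ \text{ on }C,\qquad\xi(h)=c(h)=c(h,b)\in(0,\infty)\ \text{ for exits in }\mathcal E.\tag{12}$$

*Step 5: costly exits give agent 1 zero on average.* Fix a level $t>0$. Call $b_1$ *heavy* at $h$ if $\xi(h,b_1)\ge t$. Call a period *regular* if agent 1 uses a heavy plan and agent 2 a neutral one. Draw an arrow $h\to h'$ if some heavy plan and some neutral plan can produce this transition.

By (K1) and (2), the expected number of regular traversals of each arrow is at least $\kappa^{-t+o(1)}$. Hence $h'\in C$ and $\xi(h')\ge t$.

The expected number of irregular periods is $O(\kappa^{-t'})$ for some $t'\in(0,t)$. On each path, the numbers of entries into and departures from a set differ by at most one. Thus, for every $V\subseteq C$,

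$$\mathbb E[\text{regular entries into }V]-\mathbb E[\text{regular departures from }V]=O(\kappa^{-t'}).\tag{13}$$

A set with no outgoing arrow therefore has no incoming arrow. It follows that $\{h\in C:\xi(h)\ge t\}$ splits into strongly connected *$t$-blocks*, with no arrows between different blocks. We claim that each $t$-block $D$ satisfies

$$\sum_{e\in\mathcal E\text{ at states of }D}\alpha_eQ_e\gamma_1=0.\tag{14}$$

Take an arrow $h\to h'$ with $h'\ne h$. Let $q$ be the probability that play from $h'$ leaves $C$ before visiting $h$. At most one traversal of the arrow can be followed by this event, so $q\le\kappa^{t-o(1)}$. By optional stopping, $|\gamma_1^\kappa(h')-\gamma_1^\kappa(h)|=O(q)$. Hence $\gamma_1^\kappa$ varies by at most $\kappa^{t-o(1)}$ on $D$.

Each heavy plan is used by $x_1^\kappa$, so against $x_2^\kappa$ it gives $\gamma_1^\kappa$ an expected increment of zero. Multiply these identities by $N(h,b_1)$ and sum over the heavy plans at states of $D$.

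Fix $h^*\in D$. The terms in which agent 2's plan is neutral add up to

$$\sum_{h\in D}I(h)\big(\gamma_1^\kappa(h)-\gamma_1^\kappa(h^*)\big),$$

where $I(h)$ is the left side of (13) for $V=\{h\}$. This sum is $O(\kappa^{t-t'-o(1)})$ and tends to zero. The terms in which his plan is costly converge to the left side of (14), because all plans in the support of $x_1$ are heavy on $D$. This proves (14).

Take $t$ to be the smallest value of $\xi$ at a state carrying an exit of $\mathcal E$, and sum (14) over the blocks. Exits in $\mathcal E$ give agent 2 a negative reward. Thus (11) yields

$$\sum_{e\notin\mathcal E}\alpha_eQ_e\gamma=(0,r)\quad\text{for some }r>0.\tag{15}$$

*Step 6: forcing agent 2 to exit.* Now let $t$ be the largest value of $\xi$ at a state carrying an exit of $\mathcal E$. Let $D$ be a $t$-block containing such a state. By (12), $c\ge t$ on $D$, and every exit of $\mathcal E$ at a state of $D$ has $c(h,b)=t$.

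Make $D$ a region with base $x$ by declaring an outcome continuing if it leads into $D$ and has $y_2\in Y_0(h)$. Heavy plans, neutral plans, and their pairs are safe. This region therefore communicates.

Against $x_1$, an outcome stops exactly when $y_2\notin Y_0(h)$, by (2). So an exit owned by agent 2 gives him $-c(h,b)\le-t$. By (10), an exit owned by agent 1 gives her at most zero.

Let agent 2 use his (R2) plans against $x_1$ from a state $h\in D$. A stopping outcome occurs almost surely, leading to some state $h'$. Then

$$v_2(h)\le\mathbb E\,v_2(h')\le\mathbb E\,\gamma_2(h')\le-t.$$

Since also $v_1\le0$ on $D$, the vector $(0,-t)$ is a floor for $D$.

Regard the members of $\mathcal E$ at states of $D$ as exits of this region. Give them weights proportional to $\beta_e\,\mathbb P(y_2\notin Y_0(h)|h,b)$, and let $F$ be the resulting release law. By (5) and (14), $F\gamma=(0,-t)$. Lemma 3 shows that $(F,(0,-t))$ is enforceable from every state of $D$. Outside $C$, the law $F$ is a positive multiple of a mixture of exit laws of $C$.

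*Step 7: combining the exits.* Let $D_0\subseteq D$ be a bottom class of the transitions produced by the pairs $(x_1,b)$ with $b$ neutral. There are two cases, according to whether agent 1 can send a signal without leaving $C$.

*Case A: at some state of $D_0$, agent 1 has a plan $b^*$ that is safe for $C$ and has $Y(b^*)\not\subseteq Y(x_1)$.*

We show that $F$, with vector $(0,-t)$, is a virtual exit of $C$ owned by agent 1. Let $(\mu,m)$ be enforceable from a state of $C$, with $m\ge0$. By Lemma 2(a), it is enforceable from all states of $C$.

Make $D_0$ a region with base $x$ whose continuing outcomes are those with $y_1\in Y(x_1)$ and $y_2\in Y_0(h)$. By (2), these lead into $D_0$, and the region communicates. After a stopping outcome with $y_2\in Y_0(h)$ that leads into $C$, continue with $(\mu,m)$. After any other stopping outcome, release.

Under this continuation, $\phi_1\le\gamma_1+m_1$ at every stopping outcome, where $\gamma_1$ is evaluated at the next state. Agent 1's exits therefore give her at most $m_1$. Agent 2's exits end in release and give him at most $-t$, as in Step 6. Hence $(m_1,-t)$ is a floor.

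The pair $(b^*,x_2)$ is an exit of this region, and its continuation is always $(\mu,m)$. Apply Lemma 2(b) to this exit, with probability parameter $1-\rho$ and initial pair $(F,(m_1,-t))$. It shows that

$$\Big((1-\rho)\mu+\rho F,\ \big(m_1,\ \max\{0,(1-\rho)m_2-\rho t\}\big)\Big)$$

is enforceable from $D_0$. By Lemma 2(a), it is enforceable from all of $C$. This is the defining property of the virtual exit.

Give the exits $e\notin\mathcal E$ weights $\alpha_e$, give $F$ weight $r/t$, and normalize. By (15), the mean reward is zero. Each owned exit with positive weight gives its owner zero, so (7) holds. Lemma 3 proves the Claim.

*Case B: there is no such plan.*

Agent 2's plans that are safe for $C$ are neutral. At states of $D_0$, any two plans that are safe for $C$ therefore produce traces in $Y(x_1)$ and $Y_0(h)$. By (2), they keep play in $D_0$. Since $C$ communicates, $C=D=D_0$.

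It follows that $C$ has no joint exits and that all neutral plans are safe. By (15), agent 1 owns an exit $e$ with $Q_e\gamma=(0,r')$ for some $r'>0$. This is also an exit of the region of Step 6, with the same law.

Apply Lemma 2(b) in that region, with initial pair $(F,(0,-t))$ and $\rho=t/(t+r')$. It shows that $((1-\rho)F+\rho Q_e,\ 0)$ is enforceable from every state of $C$. This law has mean reward zero, and the Claim follows. ∎

### G. Proof of Theorem 1

Fix $h$ and let $\gamma=\mu_hw$, with $\mu_h$ as in Proposition 3. By (R3), the pair $(\mu_h,\gamma)$ is $w$-enforceable in the original game. Take a protocol with error $\varepsilon$. After a release at $z\in Z$, play an $\varepsilon$-profile for $w(z)$. After an alarm, let each agent punish the other.

The protocol has bounded length, so its stage payoffs contribute $O(1/n)$ to $J_i^n$. Since $\mu_h$ is a probability, compliance leads to an alarm with probability $O(\varepsilon)$. Compliance therefore pays at least $\gamma_i-O(\varepsilon)$ for all large $n$.

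For all large $n$, a deviator's continuation average is at most $w_i(z)+\varepsilon$ after a release at $z$. It is at most $v_i(h')+2\varepsilon$ after an alarm at $h'$. Both bounds are uniform over deviations. By enforceability, her average is at most $\gamma_i+O(\varepsilon)$. Hence $\gamma$ is a uniform equilibrium payoff at $h$. ∎

### H. Proof of Corollary 1

At each $h$, the pairs of trace laws and costs of plans form a compact set, and so does their convex hull. The least cost $k_i^*$ of a trace law is therefore attained by a finite lottery, and it is convex and lower semicontinuous.

Every kernel $S\to\Delta(A_i)$ is feasible, so the trace laws form a polytope. A finite lower semicontinuous convex function on a polytope is continuous [22, Theorem 10.2].

Triangulate each polytope finely, and keep only the rules used by optimal lotteries at the vertices. In the resulting finite menu, every trace law is available at a cost of at most $k_i^*+\varepsilon$. Any deviation in the full game can thus be imitated, period by period, with the same law of public outcomes and an extra cost of at most $\varepsilon$ per period.

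By Theorem 1, the finite game has a uniform equilibrium payoff $\gamma^\varepsilon$. An $\varepsilon$-profile for it is a $2\varepsilon$-profile in the full game. Any limit point of $\gamma^\varepsilon$ as $\varepsilon\to0$ is a uniform equilibrium payoff of the full game. ∎

### I. Proof of Proposition 4

In this proof, states are elements of $S$. Both games have two absorbing states: a *win for agent 1*, with rewards $(1,0)$, and a *win for agent 2*, with rewards $(0,1)$. All other states have rewards $(1/2,1)$. Agent 2 has a free cognition choice and a *secure* one that costs 1. Agent 1's choices are free.

*Game (a).* Play starts in the state *quiet*. Agent 1 waits or attacks, and agent 2 rests or reacts.

- In *quiet*, agent 1 wins if agent 2 reacts. If he rests, an attack leads to *alert* and waiting leads to *quiet*.
- In *alert*, agent 2 wins if he reacts, and agent 1 wins otherwise.

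The secure choice reveals the current state. The free choices reveal nothing.

*Game (b).* Until absorption, the state is a fresh fair bit, which both agents guess. If agent 1 errs, agent 2 wins. If only agent 2 errs, agent 1 wins. Agent 1's cognition choices are *passive* and *attack*. Both types equal the bit, except under an attack. An attack makes agent 2's type blank if he took the free choice, and makes agent 1's type blank if he took the secure one.

Suppose that either game has a uniform equilibrium payoff $\gamma$. Agent 1 guarantees $1/2$ by never attacking and, in (b), guessing her type. Thus $\gamma_1\ge1/2$.

Fix any strategy of agent 1. Suppose that agent 2 always takes the secure choice and acts correctly. Then agent 1 never wins, and each attack leads to absorption with probability at least $1/2$. Almost surely, only finitely many attacks precede absorption.

Let agent 2 instead switch to the free choice after period $L$, resting in (a) and guessing his type in (b). The probability that this changes the sequence of states tends to zero as $L\to\infty$. His long-run payoff therefore tends to 1. Thus $\gamma_2\ge1$.

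Take an $\varepsilon$-profile for $\gamma$, and let $p_i$ be the probability that agent $i$ ever wins. Agent 2's payoff bound gives $p_1\le\varepsilon$. It also gives a period $t\ge2$ in which he takes the secure choice with probability at most $2\varepsilon$.

Agent 1's limit payoff is $(1+p_1-p_2)/2$. Hence $p_2\le3\varepsilon$ and $\gamma_1\le1/2+2\varepsilon$. With probability at least $1-6\varepsilon$, play is never absorbed and agent 2 takes the free choice in period $t$.

In (a), let agent 1 comply through period $t-2$ and attack in period $t-1$. Couple this play with the original one. On the event just described, agent 2's information when he acts in periods $t-1$ and $t$ is unchanged. He rests in both, so agent 1's limit payoff is at least $1-6\varepsilon$.

In (b), let agent 1 comply through period $t-1$, attack in period $t$, and be passive afterwards, guessing her type from period $t$ on. If play is unabsorbed in period $t$ and agent 2 takes the free choice, she wins with probability $1/2$. Otherwise, in that case, she still obtains at least $1/2$. Her limit payoff is therefore at least $\frac34(1-6\varepsilon)$.

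For small $\varepsilon$, both deviations earn more than $\gamma_1+\varepsilon$, a contradiction. ∎
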